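# An Event-Triggered Method for Separable Convex Programs with an ℓ₁ Bound on the Number of Messages

Claude

*Autonomous unpublished manuscript*

**Abstract** Meinel, Ulbrich and Albrecht proved that separable convex programs with coupled linear constraints can be solved in $O(1/\epsilon)$ iterations with event-triggered communication. They observed a reduction of communication in experiments but gave no bound on it. We give a deterministic method for the same problem class that keeps this rate and bounds the number of primal and dual messages. Suppose that the distances from a shared starting point to a saddle point, measured on each of the $N$ links, have $\ell_1$-norm at most $W_1$ and $\ell_2$-norm at most $W_2$. Given these two numbers and exact local proximal steps, the method reaches a restricted duality gap $\epsilon$ in $K=\lceil 4W_2^2/\epsilon\rceil$ iterations with $O(W_1^2\epsilon^{-1}\log(2\min\{K,NW_2^2/W_1^2\}))$ messages in the whole network. We also prove lower bounds in a local oracle model, for pairwise equality constraints on graphs of bounded degree, large block dimension and small $\epsilon$. There the iteration bound is optimal up to a constant, the message bound is optimal up to the logarithm, and any schedule chosen without knowledge of the individual distances needs $\Omega(NW_2^2/\epsilon)$ messages.

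**Keywords** distributed optimization · non-differentiable convex optimization · event-triggered communication · message complexity · operator splitting · lower bounds

## 1 Introduction

**Motivation.** When agents solve a convex program with coupling constraints, different links of the network usually deserve different amounts of communication. On some links the starting point is almost correct, while on others the variables have to move far. The agents do not know in advance which links these are. An event trigger ought to discover this during the run, and the purpose of this paper is to prove that a suitable trigger does.

Our point of departure is the work of Meinel, Ulbrich and Albrecht [11]. They add event triggers to the proximal center algorithm of Necoara and Suykens [12]. Their final convergence result [11, Theorem 3.3.7] shows that the resulting method, the DPCA-EC, solves nonsmooth separable problems on compact local sets in $O(1/\epsilon)$ iterations. It permits a message on every link in every iteration, and the savings reported in [11] are empirical.

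Huang, Zeng, Meng and Sun [5] later obtained an $O(1/k)$ rate for an event-triggered primal-dual method with coupled constraints. Liu, Li and Shi [8] prove rates for event-triggered broadcasting and leave a communication complexity bound as future work. Chen, Giannakis, Sun and Yin [3] do prove savings, for smooth server-worker problems with unequal smoothness constants.

A second line of work counts rounds in which all agents communicate. Lan, Lee and Zhou [6] need $O(1/\epsilon)$ rounds for nonsmooth decentralized problems. Luo, Rodomanov and Stich [9] attain the optimal number of rounds among gradient-span methods for two-agent saddle problems, and extend their method to several agents. Unequal update frequencies are allowed by Chambolle et al. [2], Zhang and Jaillet [18] and Nguyen et al. [13], but the frequencies are inputs or are computed from known constants. Rebeschini and Tatikonda [15] confine the computation to a neighborhood of a known perturbation, using strong convexity and decay of sensitivity.

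Our method needs no smoothness, no strong convexity and no information on where the work lies. Let $w_e$ be the distance on link $e$ between a saddle point and a starting point shared by neighboring agents. The agents are given bounds $W_1\ge\|w\|_1$ and $W_2\ge\|w\|_2$ and solve their local proximal subproblems exactly. With $N$ links and $\Gamma=NW_2^2/W_1^2\in[1,N]$, Theorem 3.2.3 gives a restricted duality gap $\epsilon$ after

$$K=\Big\lceil \frac{4W_2^2}{\epsilon}\Big\rceil\ \text{ iterations and }\ O\Big(\frac{W_1^2}{\epsilon}\log\big(2\min\{K,\Gamma\}\big)\Big)\ \text{ messages.}$$

An iteration bound alone yields only $O(NK)$ messages. The gain is of order $\Gamma/\log(2\Gamma)$, which can reach $N/\log N$ and persists as $\epsilon\to0$. For fixed $W_1$ and $\epsilon$, the number of messages stays bounded as the network grows. We prove that for pairwise equality constraints, bounded degree, large block dimension and small $\epsilon$, no method based on local oracles saves more than a further logarithmic factor. In the same setting, no deterministic or random schedule chosen without knowing the individual $w_e$ obtains the gain.

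Several ingredients are known. The local steps are a parallel form of Peaceman–Rachford splitting [7], written in the wave variables of teleoperation [14], which Hatanaka et al. [4] use in optimization with delays. Accumulating the untransmitted part of a signal is error feedback [16]. Our potential is a truncated radial version of the one used by Zhang, Cutkosky and Paschalidis [19] for online learning with movement costs, and we use it through the conjugacy argument of [10]. The hard functions in the lower bound follow Arjevani and Shamir [1] and Woodworth and Srebro [17]. The new step is Theorem 2.2.4, which charges a fixed price for every message, allows unbounded signals, and can be tuned to have no additive cost per link.

**Contents.** Section 2 treats one sender and one receiver and constructs the event-triggered channel. In section 3 we place such a channel on each direction of each link and prove the main theorem. We then recover the accuracy estimates of [11] and prove the lower bounds. Section 4 specializes the result to the DC optimal power flow (DC-OPF) problem.

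## 2 A transmission scheme with event-triggered communication

### 2.1 Periodic transmission

Throughout, $\|\cdot\|$ is the Euclidean norm. A *channel* connects a sender to a receiver for $K$ iterations. In iteration $k$ the receiver uses the last vector $a^k\in\mathbb R^d$ sent to it, with $a^k=0$ before the first message. The sender then obtains an input $v^k\in\mathbb R^d$ and decides whether to send a new vector. We measure the channel against a point $u\in\mathbb R^d$ by

$$\mathcal R(u)=\frac14\sum_{k=1}^K\big(\|a^k-u\|^2-\|v^k-u\|^2\big).$$

In section 3, $u$ will encode the unknown solution on a link. Periodic transmission, $a^{k+1}=v^k$, gives $\mathcal R(u)\le\|u\|^2/4$ by telescoping. For any channel, setting $g^k=v^k-a^k$ and expanding the squares gives

$$2\mathcal R(u)=\Big\langle u,\sum_{k=1}^K g^k\Big\rangle-\sum_{k=1}^K\Big(\langle a^k,g^k\rangle+\frac12\|g^k\|^2\Big).\tag{1}$$

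We will use the negative quadratic terms in (1) to pay for messages.

### 2.2 The event-triggered channel

Fix parameters $\beta>0$ and $T\in[1,K]$, and put

$$\Lambda=\ln(25T),\qquad B=200\beta\sqrt K,\qquad J=\lceil K/T\rceil-1.$$

For $t\ge0$ and $z\in\mathbb R^d$ define

$$\xi(t)=\min\Big\{\frac tB,\sqrt\Lambda\Big\},\qquad \kappa(t)=\frac{\exp(\xi(t)^2)}{100T},\qquad \Delta(t)=\frac{\beta}{\sqrt{\kappa(t)}},$$

$$\varphi(t)=\int_0^t\kappa(t')\,dt',\qquad V(z)=\int_0^{\|z\|}\varphi(t)\,dt.$$

The function $\kappa$ is continuous and nondecreasing, and equals $1/4$ for $t\ge B\sqrt\Lambda$. We have $\nabla V(0)=0$ and $\nabla V(z)=\varphi(\|z\|)z/\|z\|$ otherwise.

**Algorithm 2.2.1 (Event-triggered channel)** *The sender starts with $z=a=G=0$ and $\tau=0$. For $k=1,\dots,K$:*

1. *The receiver uses $a^k=a$.*
2. *Given $v^k$, the sender sets $G\leftarrow G+v^k-a$ and $\tau\leftarrow\tau+1$.*
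3. *If $\|G\|\ge\Delta(\|z\|)$, the sender computes*
$$h=\begin{cases}8\beta^2a/\|a\|^2,&\text{if }32\tau\kappa(\|z\|)>1\text{ and }\|z\|\ge B,\\0,&\text{otherwise.}\end{cases}$$
*It then sets $z\leftarrow z+G-h$ and $a\leftarrow\nabla V(z)$, sends $a$, and resets $G$ and $\tau$ to zero.*

The threshold $\Delta(\|z\|)$ falls as $\|a\|=\varphi(\|z\|)$ grows, so a channel that carries a large signal reacts faster. The correction $h$ pulls $z$ toward zero. The resulting decrease of $V$ pays for messages that follow a long silence. Two lemmas prepare the analysis.

**Lemma 2.2.2** *The following estimates hold:*

*(i) $\kappa(t+4\Delta(t))\le\frac43\kappa(t)$ for $t\ge0$.*

*(ii) $8\beta^2/\varphi(t)\le\min\{\Delta(t),\,32\beta^2\sqrt\Lambda/(B\kappa(t))\}$ for $t\ge B$.*

*(iii) $\langle u,z\rangle-V(z)\le B\sqrt\Lambda\,\|u\|+2\|u\|^2$ for all $u,z$.*

*Proof* Write $\xi=\xi(t)$ and $\Delta=\Delta(t)$. Since $T\le K$, we have $\Delta/B\le\exp(-\xi^2/2)/20$. Also $\xi\exp(-\xi^2/2)<0.61$. Hence

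$$\Delta/B\le0.05,\qquad \xi\Delta/B\le0.0305.\tag{2}$$

For (i), use $\xi(t+4\Delta)\le\xi+4\Delta/B$ to obtain

$$\ln\frac{\kappa(t+4\Delta)}{\kappa(t)}\le\frac{8\xi\Delta}B+\frac{16\Delta^2}{B^2}\le0.284<\ln\frac43.$$

For (ii), note that $\kappa'\le(2\xi/B)\kappa$ almost everywhere on $[0,t]$. Thus $\kappa(t)-\kappa(0)\le2\xi\varphi(t)/B$. As $t\ge B$ implies $\xi\ge1$, we have $\kappa(0)\le\kappa(t)/2$, and so $\varphi(t)\ge B\kappa(t)/(4\xi)$. Therefore

$$\frac{8\beta^2}{\varphi(t)}\le\frac{32\beta^2\xi}{B\kappa(t)}=32\,\frac{\xi\Delta}{B}\,\Delta .$$

The two bounds follow from (2) and $\xi\le\sqrt\Lambda$.

For (iii), put $r=\max\{0,\|z\|-B\sqrt\Lambda\}$. Then $V(z)\ge r^2/8$ and $\|u\|r-r^2/8\le2\|u\|^2$. □

**Lemma 2.2.3** *Fix $z$, and let $\Delta=\Delta(\|z\|)$ and $D(r)=V(z+r)-V(z)-\langle\nabla V(z),r\rangle$. Then*

$$D(r)\le\tfrac23\beta^2\quad\text{if }\|r\|\le\Delta,\tag{3}$$

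$$D(r+g)\le\tfrac{16}3\beta^2+\tfrac14\|g\|^2\quad\text{if }\|r\|\le2\Delta,\ g\in\mathbb R^d.\tag{4}$$

*Proof* The function $V$ is twice continuously differentiable. At a point of norm $t>0$, its Hessian has the radial eigenvalue $\kappa(t)$ and the tangential eigenvalue $\varphi(t)/t\in[0,\kappa(t)]$. Hence $D$ is convex and $D(r)\le\|r\|^2/8$ for all $r$. For $\|r\|\le4\Delta$, Lemma 2.2.2(i) gives

$$D(r)\le\tfrac23\kappa(\|z\|)\|r\|^2=\tfrac23\beta^2\|r\|^2/\Delta^2 .$$

This proves (3), and (4) follows from $D(r+g)\le\frac12D(2r)+\frac12D(2g)$. □

**Theorem 2.2.4** *For every input sequence and every $u\in\mathbb R^d$, the number $m$ of messages sent by Algorithm 2.2.1 satisfies*

$$\mathcal R(u)+\beta^2m\le\|u\|^2+103\beta\sqrt{K\Lambda}\,\|u\|+4\beta^2J.\tag{5}$$

*Proof* If $m=0$, then all $a^k$ vanish and $\|\sum_kg^k\|<\Delta(0)=10\beta\sqrt T$, so (5) follows from (1).

Let $m\ge1$. Split the iterations into $m$ intervals that each end with a message, and a possibly empty remainder. Consider one of these intervals $I$. Let $\tau$ be its length, let $z$ and $a$ be the values held during it, and write $\kappa=\kappa(\|z\|)$ and $\Delta=\Delta(\|z\|)$. Put $G=\sum_{k\in I}g^k$, let $g$ be the last summand, and let $z^+=z+G-h$.

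The trigger did not fire earlier in $I$, so $\|G-g\|<\Delta$. Lemma 2.2.2(ii) gives $\|h\|\le\Delta$. Applying (4) with $r=G-g-h$ yields

$$V(z^+)-V(z)\le\langle a,G\rangle-\langle a,h\rangle+\frac{16}3\beta^2+\frac14\sum_{k\in I}\|g^k\|^2.\tag{6}$$

There are three cases.

(a) If $32\tau\kappa\le1$, the Cauchy–Schwarz inequality and the trigger condition give
$$\frac14\sum_{k\in I}\|g^k\|^2\ge\frac{\|G\|^2}{4\tau}\ge\frac{\beta^2}{4\tau\kappa}\ge8\beta^2.$$

(b) If $32\tau\kappa>1$ and $\|z\|\ge B$, then $\langle a,h\rangle=8\beta^2$. Moreover, Lemma 2.2.2(ii) gives $\|h\|\le1024\beta^2\sqrt\Lambda\,\tau/B$.

(c) If $32\tau\kappa>1$ and $\|z\|<B$, then $\kappa<3/(100T)$ and hence $\tau>T$. At most $J$ intervals are of this kind.

Let $\chi_I$ be $1$ in case (c) and $0$ otherwise. In all three cases (6) implies

$$V(z^+)-V(z)+\frac83\beta^2\le\sum_{k\in I}\Big(\langle a^k,g^k\rangle+\frac12\|g^k\|^2\Big)+8\beta^2\chi_I .$$

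Now let $z,a,G$ be the values at termination and put $\bar z=z+G$. Since $\|G\|<\Delta(\|z\|)$, inequality (3) gives $V(\bar z)-V(z)\le\langle a,G\rangle+\frac23\beta^2$. We add this to the $m$ interval inequalities and use $\frac83m-\frac23\ge2m$:

$$V(\bar z)+2\beta^2m\le\sum_{k=1}^K\Big(\langle a^k,g^k\rangle+\frac12\|g^k\|^2\Big)+8\beta^2J.\tag{7}$$

The difference $\sum_kg^k-\bar z$ is the sum of all corrections $h$. These are nonzero only in case (b), so its norm is at most $1024\beta^2\sqrt\Lambda\,K/B\le6\beta\sqrt{K\Lambda}$. From (1), (7) and Lemma 2.2.2(iii) we conclude

$$\begin{aligned}2\mathcal R(u)+2\beta^2m&\le\langle u,\bar z\rangle-V(\bar z)+6\beta\sqrt{K\Lambda}\,\|u\|+8\beta^2J\\&\le2\|u\|^2+206\beta\sqrt{K\Lambda}\,\|u\|+8\beta^2J.\qquad\square\end{aligned}$$

For $T=K$ we have $J=0$, and the right-hand side of (5) vanishes at $u=0$. This is what allows us to sum (5) over arbitrarily many links.

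## 3 Application of the channel in a splitting method

### 3.1 The separable convex problem

We consider the problem class of [11, 12], with the constraints grouped into $s$ blocks:

$$f^*=\min_{x\in X}\Big\{\Phi(x)=\sum_{i=1}^n\Phi_i(x_i)\ :\ c_l(x):=\sum_{i=1}^nA_{li}x_i-b_l\ \ (=\text{ or }\le)\ \ 0,\quad l=1,\dots,s\Big\}.\tag{8}$$

Here $X=X_1\times\dots\times X_n$ with nonempty compact convex sets $X_i$, and each $\Phi_i$ is convex and continuous. The multiplier $y_l$ lies in the cone $Y_l$, which has a factor $\mathbb R$ for each equality and a factor $\mathbb R_+$ for each inequality in block $l$. Put $Y=Y_1\times\dots\times Y_s$ and

$$\mathcal L(x,y)=\Phi(x)+\sum_l\langle y_l,c_l(x)\rangle .$$

With $\Pi$ denoting Euclidean projection, the violation of block $l$ is

$$\nu_l(x)=\|\Pi_{Y_l}c_l(x)\|=\max\{\langle y_l,c_l(x)\rangle: y_l\in Y_l,\ \|y_l\|\le1\}.$$

There is a primal agent for each $x_i$ and a dual agent for each $y_l$. A *link* is a pair $e=(l,i)$ with $A_{li}\ne0$. We denote the number of links by $N$ and assume that every agent has at least one. A *message* is one vector of the dimension of $y_l$, sent over one link in one direction. Thus a broadcast counts once for each recipient.

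**Assumptions 3.1.1**

1. *The function $\mathcal L$ has a saddle point on $X\times Y$.*
2. *There is a starting point $(x^0,y^0)$ such that primal agent $i$ knows $x_i^0$ and the adjacent blocks $y_l^0$, and dual agent $l$ knows $y_l^0$ and $c_l(x^0)$.*
3. *Both ends of link $e$ know a penalty parameter $\rho_e>0$ and the common parameters $K,T,\beta$.*

The second assumption requires no communication for $(x^0,y^0)=(0,0)$ or for a previously shared operating point. For other starting points it costs at most $2N$ initial messages, which are not counted below.

For $e=(l,i)$ define

$$p_e(x)=\sqrt{\rho_e}\,A_{li}(x_i-x_i^0),\qquad q_e(y)=\frac{y_l-y_l^0}{\sqrt{\rho_e}},\qquad w_e(x,y)=\sqrt{\|p_e(x)\|^2+\|q_e(y)\|^2}.$$

The vector $w(x,y)\in\mathbb R^N$ lists the distances from the starting point, link by link. Let

$$F_i(x_i)=\Phi_i(x_i)+\sum_l\langle y_l^0,A_{li}x_i\rangle,\qquad H_l(y_l)=\langle y_l,c_l(x^0)\rangle.$$

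Expanding the bilinear term around the starting point gives

$$\mathcal L(x,y)=\sum_iF_i(x_i)+\sum_lH_l(y_l)+\sum_e\langle p_e(x),q_e(y)\rangle+\text{const}.\tag{9}$$

### 3.2 Distributed splitting algorithm with event-triggered communication

Each link $e$ carries two copies of Algorithm 2.2.1. Channel $(e,+)$ leads from the primal to the dual agent, and channel $(e,-)$ leads back. Their outputs are $a_{e,\pm}^k$ and their inputs are $v^k_{e,\pm}$.

**Algorithm 3.2.1 (DSA-EC)** *For $k=1,\dots,K$, all agents work in parallel.*

1. *Primal agent $i$ computes*
$$x_i^k\in\arg\min_{x_i\in X_i}\Big\{F_i(x_i)+\frac12\sum_{e\ni i}\|p_e(x)-a^k_{e,-}\|^2\Big\}.$$
2. *Dual agent $l$ computes*
$$y_l^k=\arg\max_{y_l\in Y_l}\Big\{H_l(y_l)-\frac12\sum_{e\ni l}\|q_e(y)-a^k_{e,+}\|^2\Big\}.$$
3. *On each link, the two agents run steps 2 and 3 of Algorithm 2.2.1 with the inputs*
$$v^k_{e,+}=2p_e(x^k)-a^k_{e,-},\qquad v^k_{e,-}=a^k_{e,+}-2q_e(y^k).$$

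*The result is $(\hat x,\hat y)=\frac1K\sum_{k=1}^K(x^k,y^k)$.*

Step 1 minimizes $\Phi_i$ plus a linear term and a fixed convex quadratic, as the DPCA-EC does with quadratic prox-functions. Step 2 has the closed form

$$y_l^k=\Pi_{Y_l}\Bigg(y_l^0+\frac{c_l(x^0)+\sum_{e\ni l}a^k_{e,+}/\sqrt{\rho_e}}{\sum_{e\ni l}1/\rho_e}\Bigg).$$

After the first iteration, an agent has to solve its subproblem again only when it has received a message.

**Lemma 3.2.2** *Let $M$ be the total number of messages sent by the DSA-EC. For all $(x,y)\in X\times Y$ and $w=w(x,y)$,*

$$K\big(\mathcal L(\hat x,y)-\mathcal L(x,\hat y)\big)+\beta^2M\le2\|w\|_2^2+206\beta\sqrt{K\Lambda}\,\|w\|_1+8\beta^2NJ.\tag{10}$$

*Proof* Write $p_e=p_e(x)$, $p_e^k=p_e(x^k)$, and likewise $q_e$, $q_e^k$. The optimality conditions of steps 1 and 2 give

$$F_i(x_i^k)-F_i(x_i)\le\sum_{e\ni i}\langle a^k_{e,-}-p_e^k,\ p_e^k-p_e\rangle,$$

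$$H_l(y_l)-H_l(y_l^k)\le\sum_{e\ni l}\langle a^k_{e,+}-q_e^k,\ q_e^k-q_e\rangle.$$

We combine these with (9) and the identity $\langle p_e^k,q_e\rangle-\langle p_e,q_e^k\rangle=\langle q_e,p_e^k-p_e\rangle-\langle p_e,q_e^k-q_e\rangle$. This yields

$$\mathcal L(x^k,y)-\mathcal L(x,y^k)\le\sum_e\Big(\langle a^k_{e,-}-p_e^k+q_e,\ p_e^k-p_e\rangle+\langle a^k_{e,+}-q_e^k-p_e,\ q_e^k-q_e\rangle\Big).$$

Put $u_{e,\pm}=p_e\pm q_e$. By polarization, the two inner products equal

$$\tfrac14\big(\|a^k_{e,-}-u_{e,-}\|^2-\|v^k_{e,+}-u_{e,+}\|^2\big)\quad\text{and}\quad\tfrac14\big(\|a^k_{e,+}-u_{e,+}\|^2-\|v^k_{e,-}-u_{e,-}\|^2\big).$$

Summing over $k$ and using that $\mathcal L$ is convex in $x$ and affine in $y$, we get

$$K\big(\mathcal L(\hat x,y)-\mathcal L(x,\hat y)\big)\le\sum_e\big(\mathcal R_{e,+}(u_{e,+})+\mathcal R_{e,-}(u_{e,-})\big).$$

Theorem 2.2.4 holds for arbitrary inputs, so it applies to each of the $2N$ channels. The claim follows from $\|u_{e,+}\|^2+\|u_{e,-}\|^2=2w_e^2$ and $\|u_{e,+}\|+\|u_{e,-}\|\le2w_e$. □

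For $W_1,W_2>0$ define the comparison set

$$Z=\{(x,y)\in X\times Y:\ \|w(x,y)\|_1\le W_1,\ \|w(x,y)\|_2\le W_2\}.$$

We may assume $W_2\le W_1\le\sqrt N\,W_2$, since otherwise one of the two bounds can be lowered without changing $Z$. Then $\Gamma=NW_2^2/W_1^2$ lies in $[1,N]$. Our main result is the following.

**Theorem 3.2.3** *Let Assumptions 3.1.1 hold, let $\epsilon>0$, and suppose that $Z$ contains a saddle point. Run the DSA-EC with*

$$K=\Big\lceil\frac{4W_2^2}\epsilon\Big\rceil,\qquad T=\min\{K,\Gamma\},\qquad\beta=\frac{\epsilon\sqrt K}{500\,W_1\sqrt{\ln(25T)}}.$$

*Then*

$$\mathcal L(\hat x,y)-\mathcal L(x,\hat y)\le\epsilon\quad\text{for all }(x,y)\in Z,\tag{11}$$

*and the total number of primal and dual messages satisfies*

$$M\le500^2\,\frac{W_1^2}{\epsilon}\,\ln\big(25\min\{K,\Gamma\}\big).\tag{12}$$

*Proof* We first check that $NJ\le8W_1^2/\epsilon$. If $T=K$, then $J=0$. Otherwise $K>\Gamma\ge1$, so $K\le8W_2^2/\epsilon$ and $NJ\le NK/\Gamma\le8W_1^2/\epsilon$.

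Now divide (10) by $K$. For $(x,y)\in Z$ we obtain

$$\mathcal L(\hat x,y)-\mathcal L(x,\hat y)+\frac{\epsilon^2M}{500^2\Lambda W_1^2}\le\frac\epsilon2+\frac{206}{500}\epsilon+\frac{64\,\epsilon}{500^2\Lambda}\le\epsilon.$$

Dropping the term with $M$ gives (11). At a saddle point $(x,y)\in Z$ the difference of the Lagrangians is nonnegative, which gives (12). □

To express the accuracy through the objective and the constraints, define for a vector $R=(R_1,\dots,R_s)$ of nonnegative weights

$$\mathcal E_R(x)=\Phi(x)-f^*+2\sum_lR_l\,\nu_l(x).$$

**Corollary 3.2.4** *In Theorem 3.2.3, let $(x^*,y^*)$ be a saddle point.*

*(i) Suppose that $R_l\ge\|y_l^*\|$ for all $l$, and that $Z$ contains $(x^*,y)$ for every $y\in Y$ with $\|y_l\|\le2R_l$ for all $l$. Then*
$$\mathcal E_R(\hat x)\le\epsilon,\qquad|\Phi(\hat x)-f^*|\le\epsilon,\qquad\sum_lR_l\,\nu_l(\hat x)\le\epsilon.$$

*(ii) Let $r>0$, and suppose that $Z$ contains $(x^*,y)$ for every $y\in Y$ that differs from $y^*$ in at most one block and by at most $r$. Then*
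$$0\le\mathcal L(\hat x,y^*)-f^*\le\epsilon,\qquad\max_l\nu_l(\hat x)\le\epsilon/r.$$

*Proof* Since $\mathcal L(x^*,\hat y)\le f^*$, inequality (11) gives $\mathcal L(\hat x,y)-f^*\le\epsilon$ for all the stated $y$. In case (i), maximizing over $y$ yields $\mathcal E_R(\hat x)\le\epsilon$. The other two bounds follow from

$$f^*\le\mathcal L(\hat x,y^*)\le\Phi(\hat x)+\sum_lR_l\nu_l(\hat x).$$

In case (ii), add to $y_l^*$ a vector of $Y_l$ of norm at most $r$ and maximize over it. This yields $\mathcal L(\hat x,y^*)-f^*+r\nu_l(\hat x)\le\epsilon$, and $\mathcal L(\hat x,y^*)\ge f^*$ completes the proof. □

The weights $R_l$ are not inputs of the algorithm. One run satisfies (i) for all weights compatible with $W_1$ and $W_2$.

### 3.3 Choice of the penalty parameters

We show that one choice of the $\rho_e$ recovers the accuracy estimates of [11, Theorem 3.3.7] with at most four times as many iterations.

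That theorem uses a box $Q=\{y\in Y:\|y\|_\infty\le\bar R\}$ with $\bar R>\|y^*\|$. It also uses prox-functions on $X_i$ and $Q$, which vanish at their centers and have convexity parameters $\sigma_i,\sigma$ and upper bounds $D_i,D$. With $A_i$ denoting the $i$th block column of the constraint matrix, the number of iterations it prescribes is at least

$$\frac2\epsilon\Big(\sum_i2D_i\Big)^{1/2}\Big(\sum_i\frac{\|A_i\|^2}{\sigma_i}\Big)^{1/2}\Big(\frac{2D}\sigma\Big)^{1/2}.\tag{13}$$

Take the prox-centers as $(x^0,y^0)$, and let $r_i=\max_{X_i}\|x_i-x_i^0\|$ and $r_Q=\max_Q\|y-y^0\|$. After eliminating fixed variables we have $r_i>0$. Strong convexity gives $2D_i\ge\sigma_ir_i^2$ and $2D\ge\sigma r_Q^2$. By the Cauchy–Schwarz inequality, (13) is therefore at least $W^2/\epsilon$, where $W^2=2r_Q\sum_i\|A_i\|r_i$.

Choose $\rho_{(l,i)}=\rho_i:=r_Q/(\|A_i\|r_i)$. For $(x,y)\in X\times Q$,

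$$\|w(x,y)\|_2^2\le\sum_i\big(\rho_i\|A_i\|^2r_i^2+r_Q^2/\rho_i\big)=W^2.$$

Hence $Z\supseteq X\times Q$ for $W_2=W$ and $W_1=\sqrt N\,W$, and $K=\lceil4W^2/\epsilon\rceil$. Let $f_0(y)=\min_{x\in X}\mathcal L(x,y)$ and $\nu=(\sum_l\nu_l(\hat x)^2)^{1/2}$. Maximizing (11) over $X\times Q$ and using weak duality gives

$$-\|y^*\|\,\nu\le\Phi(\hat x)-f^*\le\Phi(\hat x)-f_0(\hat y)\le\epsilon-\bar R\,\nu .$$

It follows that

$$\nu\le\frac{\epsilon}{\bar R-\|y^*\|},\qquad-\frac{\|y^*\|\,\epsilon}{\bar R-\|y^*\|}\le\Phi(\hat x)-f_0(\hat y)\le\epsilon,$$

which are estimates (35) and (36) of [11]. This choice has $\Gamma=1$. The saving in (12) appears whenever a value $W_1\ll\sqrt N\,W_2$ covers the comparison points of interest.

### 3.4 Lower bounds

Fix a simple graph with $s$ edges, maximal degree $\eta$ and no isolated vertices, and let $R\in\mathbb R^s$ have positive entries. Vertex $i$ is a primal agent with one variable $x_{il}\in\mathbb R^d$ for each incident edge $l$. The set $X_i$ is given by $\|x_{il}\|\le\|R\|_\infty$ for these edges. Edge $l=\{i,i'\}$ carries the constraint $x_{il}-x_{i'l}=0$, so $N=2s$. Let $\mathcal P_d(R)$ be the class of these problems that have a saddle point with $\|x^*_{il}\|\le R_l$ and $\|y_l^*\|\le R_l$ throughout.

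With starting point zero and $\rho_e=1$, Corollary 3.2.4(i) applies with $W_1=2\sqrt5\,\|R\|_1$ and $W_2=\sqrt{10}\,\|R\|_2$. For every $d$, the DSA-EC thus achieves $\mathcal E_R(\hat x)\le\epsilon$ on $\mathcal P_d(R)$ with

$$K=\Big\lceil\frac{40\|R\|_2^2}{\epsilon}\Big\rceil,\qquad M=O\Big(\frac{\|R\|_1^2}\epsilon\log(2\Gamma)\Big),\qquad\Gamma=\frac{s\|R\|_2^2}{\|R\|_1^2}.\tag{14}$$

Its parameters do not change when the entries of $R$ are permuted.

We compare it with the following *local oracle methods*.

- A method runs for $K$ rounds. In each round, primal agent $i$ makes at most $C$ oracle calls.
- A call returns either the value and the subdifferential of $\Phi_i$ at a chosen point of $X_i$, or the minimizer over $X_i$ of $\Phi_i$ plus a chosen strongly convex quadratic. In both cases we say that this point is *visited*.
- At the end of a round, any agent may send messages of arbitrary length to any other agents. Each recipient counts as one message.
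- After round $K$, agent $i$ outputs $\hat x_i\in X_i$, which we regard as visited in round $K+1$.
- The agents know the graph and $R$ and share a random seed. Their actions are measurable functions of the seed, the round number, and their own history of oracle answers and received messages.

The DSA-EC is such a method with $C=1$. Let $m_l$ be the number of rounds in which an endpoint of edge $l$ receives a message. Then $m_l\le K$, and $\sum_lm_l$ is at most $\eta$ times the number of messages.

**Lemma 3.4.1** *Fix $K$, $C$ and integers $n_l\ge2$. For all sufficiently large $d$ and every local oracle method, there is a problem in $\mathcal P_d(R)$ on which $\mathcal E_R\ge0$ and, with probability at least $0.9$,*

$$\mathcal E_R(\hat x)\ge\sum_{l:\ m_l\le n_l-2}\frac{R_l^2}{2n_l}.\tag{15}$$

*Proof* *The instance.* Independently for each edge $l$, draw a uniformly random orthonormal system $o_1,\dots,o_{n_l}$ in $\mathbb R^d$. We suppress the index $l$ where possible. With $\alpha=R_l/\sqrt{n_l}$ and $\gamma=\alpha/(2n_l)$, define

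$$\psi_1(\zeta)=\alpha\big[\alpha-\langle o_1,\zeta\rangle\big]^+,\qquad\psi_j(\zeta)=\alpha\big[\langle o_{j-1}-o_j,\zeta\rangle-\gamma\big]^+\quad(2\le j\le n_l).$$

One endpoint $i$ owns the odd terms, evaluated at $x_{il}$. The other endpoint $i'$ owns the even terms, evaluated at $x_{i'l}$. Each local objective is the sum of the terms that its agent owns. All terms of edge $l$ are nonnegative and vanish at $\alpha\sum_jo_j$, which has norm $R_l$. So the problem lies in $\mathcal P_d(R)$, with $f^*=0$ and $y^*=0$.

The even terms involve disjoint pairs of orthonormal vectors, so their sum has Lipschitz constant at most $\alpha\sqrt{n_l}=R_l$. Hence edge $l$ contributes at least $\sum_j\psi_j(\hat x_{il})\ge0$ to $\mathcal E_R(\hat x)$. If $|\langle o_{n_l},\hat x_{il}\rangle|<\gamma/2$, telescoping gives

$$\sum_j\psi_j(\hat x_{il})\ge\alpha\big(\alpha-\langle o_{n_l},\hat x_{il}\rangle-(n_l-1)\gamma\big)\ge\frac{R_l^2}{2n_l}.\tag{16}$$

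*An auxiliary run.* Fix the seed. Give each edge a counter $j_l$ that starts at $1$. It increases by one at the end of a round if $j_l<n_l$ and the owner of $\psi_{j_l+1}$ receives a message in that round. In the auxiliary run, the oracles use only the terms $\psi_j$ with $j\le j_l$.

Fix $l$ and $1\le j\le n_l$. Let $\mathcal F$ be generated by $o_1,\dots,o_{j-1}$ and the systems of all other edges. All rounds played with $j_l<j$, including their messages, are determined by $\mathcal F$. Let the list $\mathcal Q_{l,j}$ contain the $l$-components of all points that the two endpoints visit in these rounds.

If $j<n_l$ and the counter reaches $j$, consider also the owner of $\psi_{j+1}$. Its history and its truncated objective at that moment are determined by $\mathcal F$. Its objective cannot change, on any edge, before it receives another message. Add to $\mathcal Q_{l,j}$ the $l$-components of the points it would visit if it never received another message. These include all points that it actually visits while $j_l=j$.

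The list $\mathcal Q_{l,j}$ is determined by $\mathcal F$ and has at most $3(KC+1)$ entries, each of norm at most $\|R\|_\infty$. Given $\mathcal F$, each $o_{j'}$ with $j'\ge j$ is uniform on the unit sphere of a subspace of dimension at least $d-n_l$. For an entry $\zeta$, Chebyshev's inequality gives

$$\Pr\big(|\langle o_{j'},\zeta\rangle|\ge\gamma/2\ \big|\ \mathcal F\big)\le\frac{4\|R\|_\infty^2}{\gamma^2(d-n_l)}.$$

Let $d$ be large in terms of $R$, $K$, $C$ and the $n_l$. A union bound then shows that, with probability at least $0.9$,

$$|\langle o_{j'},\zeta\rangle|<\gamma/2\quad\text{for all }l,\ \ j\le j'\le n_l,\ \ \zeta\in\mathcal Q_{l,j}.\tag{17}$$

*Comparison with the true run.* Assume (17), and consider a round with $j_l=j<n_l$. The owner of $\psi_j$ visits points whose $l$-components lie in $\mathcal Q_{l,j+1}$, and its omitted terms involve only $o_{j+1},o_{j+2},\dots$. For the other endpoint the components lie in $\mathcal Q_{l,j}$, and the omitted terms involve only $o_j,o_{j+1},\dots$. Thus every omitted term vanishes in a neighborhood of the visited point. Values, subdifferentials and minimizers therefore agree with those of the true oracle, and by induction the two runs coincide.

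If $m_l\le n_l-2$, the counter never reaches $n_l$. Then $\hat x_{il}\in\mathcal Q_{l,n_l}$ and (16) applies, which proves (15) on the event (17). This holds for every seed, so Fubini's theorem provides fixed systems for which (15) has probability at least $0.9$ over the seed. □

**Theorem 3.4.2** *Fix the graph, $R$, $K$, $C$ and $M\ge0$. For all sufficiently large $d$, every local oracle method has the following properties.*

*(i) For each nonempty edge set $S$ there is a problem in $\mathcal P_d(R)$ on which, with probability at least $0.9$, the method sends more than $M$ messages or*
$$\mathcal E_R(\hat x)\ge\frac{(\sum_{l\in S}R_l)^2}{8(\eta M+2|S|)}.$$

*(ii) There is a problem in $\mathcal P_d(R)$ on which $\mathcal E_R(\hat x)\ge\|R\|_2^2/(2K+4)$ with probability at least $0.9$.*

*(iii) Suppose that the senders, recipients and times of all messages depend only on the seed, and that the expected number of messages is at most $M$. Then there are a permutation $R'$ of $R$ and a problem in $\mathcal P_d(R')$ with*
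$$\mathbb E\,\mathcal E_{R'}(\hat x)\ge\frac{\|R\|_2^2}{8(2\eta M/s+1)}.$$

*Proof* (i) Put $R_S=\sum_{l\in S}R_l$ and $\theta=R_S/(2\eta M+4|S|)$. Apply Lemma 3.4.1 with $n_l=\lceil R_l/\theta\rceil+1$. An edge missing from the sum (15) has $R_l\le\theta m_l$. If at most $M$ messages are sent, these edges have total weight at most $\theta\eta M$. Every other edge contributes

$$\frac{R_l^2}{2n_l}\ge\frac{\theta R_l^2}{2(R_l+2\theta)}\ge\frac\theta2(R_l-2\theta).$$

Keeping only the edges in $S$, we obtain $\mathcal E_R(\hat x)\ge\frac\theta2(R_S-\theta\eta M-2\theta|S|)=\theta R_S/4$.

(ii) Take $n_l=K+2$.

(iii) Here $\bar m_l=\mathbb E\,m_l$ does not depend on the problem, and $\sum_l\bar m_l\le\eta M$. Take $n_l=\lfloor4\bar m_l\rfloor+2$. Since $n_l\le4K+2$, one dimension $d$ serves all methods and all permutations $R'$. By Markov's inequality, $m_l\le n_l-2$ with probability at least $3/4$. For each $l$, this event and (15) hold together with probability at least $1/2$. Lemma 3.4.1 applied to $R'$ therefore gives a problem with

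$$\mathbb E\,\mathcal E_{R'}(\hat x)\ge\sum_l\frac{(R'_l)^2}{8(2\bar m_l+1)}.$$

The average of the right-hand side over all permutations is $\frac{\|R\|_2^2}{8s}\sum_l(2\bar m_l+1)^{-1}$. By Jensen's inequality it is at least the stated bound. □

**Remark 3.4.3** *Let $\epsilon\le\|R\|_1^2/(32s)$ and let $d$ be large. A method that reaches $\mathcal E_R\le\epsilon$ within $K$ rounds and $M$ messages, with probability at least $1/2$ on each problem of $\mathcal P_d(R)$, must have*

$$K\ge\frac{\|R\|_2^2}{4\epsilon},\qquad M\ge\frac{\|R\|_1^2}{16\eta\epsilon}.$$

*For bounded $\eta$, one run of the DSA-EC meets both bounds by (14), up to a constant and a factor $\log(2\Gamma)$ respectively, although it is not told the individual $R_l$. A schedule as in (iii) with expected error at most $\epsilon$ for all permutations of $R$ needs $M\ge s\|R\|_2^2/(32\eta\epsilon)$. This exceeds the message bound in (14) by a factor of order $\Gamma/\log(2\Gamma)$.*

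## 4 Application to the DC optimal power flow problem

In the DC-OPF problem [11, section 4], bus $i$ has a generated power $P_i^g$ and a phase angle $\theta_i$, both restricted to intervals, and a convex generation cost. The coupling constraints are a linear balance equation at each bus and two linear flow limits on each line.

We take $x_i=(P_i^g,\theta_i)$, treat each constraint as a scalar block, and set $\rho_e=1$. Every message is then a single number passed between adjacent elements of the grid, and each primal step is a convex problem in two variables. If at most $\eta$ lines meet at a bus, each constraint has at most $\eta+1$ links.

Suppose that the loads change, and let $(x^0,y^0)$ be the previous operating point, already shared between neighbors. Each balance agent updates $c_l(x^0)$ from its own load. Assume that the new problem has a saddle point with $\|w(x^*,y^*)\|_1\le U$ for a known number $U$. This is a hypothesis on the disturbance, and we do not claim that $U$ is small for every grid.

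Changing one multiplier by at most $r$ increases $\|w\|_1$ by at most $(\eta+1)r$. So Corollary 3.2.4(ii) applies with $W_1=W_2=U+(\eta+1)r$. After $\lceil4W_1^2/\epsilon\rceil$ iterations we have $\mathcal L(\hat x,y^*)-f^*\le\epsilon$, and every balance equation and flow limit holds up to $\epsilon/r$. The whole grid has then sent

$$O\Big(\frac{W_1^2}\epsilon\log\Big(2+\frac{W_1^2}\epsilon\Big)\Big)$$

messages. This bound depends on the grid only through $U$ and $\eta$, and no agent has to be told which region is affected.

### 4.1 Conclusions

Under Assumptions 3.1.1 and with exact local steps, the DSA-EC retains the $O(1/\epsilon)$ guarantee of [11] and adds a bound on all primal and dual messages in terms of the $\ell_1$ distance to a saddle point. In the setting of subsection 3.4, with bounded degree, large block dimension and small $\epsilon$, this bound is optimal up to a logarithmic factor.

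We do not know whether the logarithm is necessary. The constant in (12) is large and has not been optimized, and we report no numerical experiments, so the size of the savings on small networks remains to be determined.
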